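# A Short Proof of the SpreadGRD Guarantee for Mitigating Filter Bubbles

Claude

*Autonomous unpublished manuscript*

One way to mitigate a filter bubble is to seed an opinion that competes with the one already spreading. Banerjee, Chen, and Lakshmanan modeled this task as reward maximization. Their main theorem is an instance-dependent approximation guarantee for SpreadGRD, an algorithm that greedily maximizes marginal spread. Its proof imports the probabilistic part from the analysis of reverse influence sampling.

We give a self-contained proof of this guarantee, including the sampling, with the same coefficients and the same success probability $1-n^{-\ell}$, for all $0<\epsilon\le 1-1/e$ and $\ell>0$. We keep the samples and the greedy selection, and stop sampling when some node has appeared a prescribed number of times. One gambler's ruin estimate then replaces the concentration bounds, the estimation of the optimum, and the correction for a random sample size. The expected running time is instance-dependent, as it must be for any procedure that sees the edges only through marginal samples. A variant runs in worst-case time $O((k+\ell)(n+m)\epsilon^{-2}\log n)$, for $n$ nodes, $m$ edges and $k$ seeds, if one coefficient is weakened from $1/e+\epsilon$ to $1/e$.

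Additional Key Words and Phrases: filter bubble, influence maximization, reverse influence sampling, stopping rule

## 1 INTRODUCTION

Users of a social network often meet only one side of a contested issue. The network's host can respond by promoting the other side, but a user who holds one opinion may decline to adopt and share its opposite. Banerjee, Chen, and Lakshmanan [2] introduced the RIC-FB model to describe this situation. The seeds $S_a$ of an item $a$ are fixed, and the host chooses $k$ seeds $S_b$ for an opposing item $b$. A user's first adoption earns a reward $\delta>0$. A second adoption earns a further $\Delta$, but the user accepts the second item only with probability $\kappa$.

The expected net reward $\rho$ is neither monotone nor submodular. Nevertheless, Theorem 4 of [2] states that, with probability at least $1-n^{-\ell}$, the output of SpreadGRD satisfies

$$\rho(S_a,S_b)\ \ge\ \frac{\delta}{\delta+\kappa\Delta}\Big(1-\frac1e-\epsilon\Big)\rho(S_a,S_b^*)+\Big(\frac1e+\epsilon\Big)\rho(S_a,\emptyset).\tag{1}$$

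Here $n$ is the number of users, $S_b^*$ is an optimal seedset, $\ell>0$, and we take $0<\epsilon\le 1-1/e$.

The proof has an easy part, which compares reward with spread, and a harder part, which shows that seeds chosen from random samples have nearly optimal marginal spread. For the harder part, [2] cites [1], which adapts the IMM algorithm [11]. That route has three steps:

- Concentration bounds show that a sample of fixed size suffices, provided the size exceeds a threshold depending on the unknown optimum.
- A search over guesses for the optimum, with its own error analysis, finds such a size.
- A further argument reconciles the fixed size in the first step with the random size in the second [4].

We need none of these steps. *If the algorithm returns a poor seedset, then the sample count of that set has kept pace with a count that grows faster on average.* The probability of this can be bounded for all sample sizes at once, without knowing either growth rate.

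**Example 1.** Let $k=1$, and suppose that $u$ appears in a sample half as often as $v$. Sample until some node has appeared $\Lambda$ times, and return that node. To be returned, $u$ must reach $\Lambda$ appearances no later than $v$. This is exponentially unlikely in $\Lambda$, however rarely the two nodes appear. □

Our contributions are as follows. **(1)** We prove (1) from the definition of the model, by extending Example 1 from nodes to seedsets (§4, §5). The stopping rule differs from that of [1], but the deduction of (1) applies to every procedure that meets the specification of SpreadGRD in [2]. **(2)** Running time is not part of Theorem 4 of [2], so we treat it separately (§6). We give an instance-dependent bound, show that such dependence is necessary when only marginal samples are used, and give a worst-case bound for a slightly weaker guarantee. Related work is in §2, the model in §3, and a summary in §7.

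## 2 BACKGROUND & RELATED WORK

**Influence maximization.** Kempe et al. [7] formulated the problem of choosing $k$ seeds of maximum expected spread, and applied the greedy analysis of Nemhauser et al. [8]. Borgs et al. [3] reduced the problem to maximum coverage of random *reverse reachable* (RR) sets. IMM [11] chooses the number of RR sets by estimating the optimum. Chen [4] found a gap in its treatment of the random sample size, and repaired it by resampling or by a union bound over sizes. The marginal samples that we use are those of [1], and the comparison of reward with spread is from [2].

Recently, Seddighin [10] and Zhang [14] removed the factor $k$ from the running time for the classical problem, where $S_a=\emptyset$. We do not pursue that improvement. Zhang's proof uses Chernoff bounds and an independent phase that estimates the sample count. The shortest earlier analysis we know is Seddighin's account of the algorithm of Borgs et al. [10, §4]. It combines Bernstein's inequality with a separate lower bound on the number of samples, and gives success probability $1/3$ for the classical problem.

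**Stopping rules.** Sampling until a count reaches a threshold is the method of Dagum et al. [6] for estimating a mean. Two of its relatives in influence maximization are the closest precedents for our rule. SKIM [5] selects each seed when a node's counter reaches a threshold, and BCT [9] stops when the greedy solution covers enough samples. The product argument behind our Lemma 2 is the classical one of Ville [12] and Wald [13].

In summary, the ingredients are known. The simplification comes from applying the product argument directly to a candidate seedset and the optimal one, so that no spread is ever estimated.

## 3 THE RIC-FB MODEL

### 3.1 Propagation and reward

Let $G=(V,E,p)$ be a directed graph with $n\ge2$ nodes, $m$ edges, and edge probabilities $p_{uv}$. The model parameters satisfy $0\le\kappa\le1$ and $\Delta>\delta>0$. We use the possible world form of the model [2, §3.5].

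**Possible worlds.** In a world $w$, each edge $(u,v)$ is *live* with probability $p_{uv}$, and each node $v$ has a uniform threshold $t_v\in[0,1]$. These choices are independent.

**Propagation.** Each seed starts out aware of the items assigned to it. When a node adopts an item, its out-neighbors along live edges become aware of that item in the next step. A node always adopts the first item it becomes aware of; the rule for breaking ties will not matter. On becoming aware of the other item, it adopts that one too exactly when $t_v\le\kappa$. Adoptions are permanent.

**Reward.** A node earns $0$, $\delta$, or $\delta+\Delta$ if it adopts zero, one, or two items, respectively. The expected total over all nodes is $\rho(S_a,S_b)$.

### 3.2 Reward maximization

**Problem 1 (FBRewMax [2]).** *Given $G$, the model parameters, $S_a\subseteq V$, and a budget $1\le k\le n$, find a set $S_b^*$ of at most $k$ nodes that maximizes $\rho(S_a,\cdot)$.*

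Let $\phi_w(S)$ be the set of nodes reachable from $S$ along live edges, including $S$ itself. The *spread* is $\sigma(S)=\mathbb E|\phi_w(S)|$, and the *marginal spread* is $\sigma(S\mid S_a)=\sigma(S_a\cup S)-\sigma(S_a)$.

Throughout, $\ell>0$ and $0<\epsilon\le1-1/e$. We write

$$\alpha=1-1/e,\qquad \beta=\alpha-\epsilon\ge0.$$

The upper limit on $\epsilon$ is left implicit in [2]. Some limit is necessary: if $E=\emptyset$, $S_a=V$, $k=1$ and $\kappa>0$, then the right side of (1) tends to infinity with $\epsilon$.

## 4 PROPERTIES OF RIC-FB

We need only one property of the model. It is essentially Lemma 2 of [2], and we prove it in full.

**Lemma 1.** *We have $\rho(S_a,\emptyset)=\delta\sigma(S_a)$, and for every $S\subseteq V$,*

$$\delta\,\sigma(S_a\cup S)\le\rho(S_a,S)\le(\delta+\kappa\Delta)\,\sigma(S_a\cup S).$$

*Proof.* Items travel only along live edges, so nodes outside $\phi_w(S_a\cup S)$ earn nothing. Every node $v$ in this set adopts some item, by induction along a live path from a seed. It therefore earns at least $\delta$ and at most $\delta+\Delta\mathbf 1[t_v\le\kappa]$, and it earns exactly $\delta$ if $S=\emptyset$. Sum over $v$ and take expectations, using that $t_v$ is independent of the live edges. □

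## 5 THE SPREADGRD ALGORITHM

In [2, §5.1], SpreadGRD is specified by the requirement that its output satisfy

$$\Pr\big[\sigma(S_b\mid S_a)\ge\beta\,\sigma(S_b^*\mid S_a)\big]\ge1-n^{-\ell}.\tag{2}$$

We give an implementation, prove that it meets (2), and deduce (1).

### 5.1 Sampling and seed selection

To draw an RR set $R$, choose a uniformly random root and an independent world $w$, and collect the nodes that have a live path to the root. Then $R$ meets $S$ exactly when the root lies in $\phi_w(S)$, which has probability $\sigma(S)/n$. We *keep* $R$ if it is disjoint from $S_a$, and discard it otherwise. Thus

$$\Pr[R\text{ is kept and meets }S]=\sigma(S\mid S_a)/n.\tag{3}$$

Let $C(S)$ be the number of kept sets that meet $S$, counted with multiplicity. Set

$$\Lambda=\left\lceil\frac{(k+\ell)\ln n}{\ln(1+\epsilon^2/4)}\right\rceil=O\big((k+\ell)\epsilon^{-2}\log n\big).$$

> **Algorithm 1:** SpreadGRD$(G,S_a,k,\epsilon,\ell)$
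>
> 1. If $S_a$ reaches every node along edges of probability 1, return any $k$ nodes.
> 2. Draw independent RR sets $R_1,R_2,\dots$ until some node lies in $\Lambda$ kept sets.
> 3. Start with $S_b=\emptyset$. Repeat $k$ times: add a node outside $S_b$ that increases $C(S_b)$ the most. Return $S_b$.

If line 1 returns, all marginal spreads are zero. Otherwise each draw is kept with positive probability, since with positive probability only the edges of probability 1 are live. RR sets are nonempty, so $n\Lambda$ kept sets suffice to end line 2. The algorithm therefore terminates almost surely.

### 5.2 Approximation guarantee

The following lemma is our only tail estimate. It allows arbitrary dependence between $X_i$ and $Y_i$.

**Lemma 2.** *Let $(X_i,Y_i)$, $i\ge1$, be i.i.d. pairs in $\{0,1\}\times[0,1]$ with $\mathbb EX_i\le(1-\epsilon)\mathbb EY_i$. Then*

$$\Pr\Big[\exists t:\ \sum_{i\le t}X_i\ge\max\Big\{\Lambda,\ \sum_{i\le t}Y_i\Big\}\Big]\le(1+\epsilon^2/4)^{-\Lambda}\le n^{-k-\ell}.$$

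*Proof.* Put $x=\epsilon/2$ and $y=(1-\epsilon)x$, so that $(1+x)(1-y)\ge1+\epsilon x-x^2=1+\epsilon^2/4$. Define

$$W_t=\prod_{i\le t}(1+xX_i)(1-yY_i).$$

The $i$th factor is positive and at most $1+xX_i-yY_i$, so its mean is at most 1. Let $\tau$ be the first time at which the event in the statement occurs, or $\infty$ if there is none. Whether $\tau\ge i$ is determined by the first $i-1$ pairs. Hence $\mathbb EW_{\min(t,\tau)}\le1$ by induction on $t$.

Suppose that $\tau<\infty$, and let $N=\sum_{i\le\tau}X_i$. Bernoulli's inequality gives $1-yY_i\ge(1-y)^{Y_i}$. Since $\sum_{i\le\tau}Y_i\le N$ and $N\ge\Lambda$,

$$W_\tau\ge(1+x)^N(1-y)^N\ge(1+\epsilon^2/4)^\Lambda.$$

Markov's inequality now gives $\Pr[\tau\le t]\le(1+\epsilon^2/4)^{-\Lambda}$. Let $t\to\infty$. □

**Lemma 3.** *Fix any $B\subseteq V$ with $|B|\le k$. With probability at least $1-n^{-\ell}$, the output of Algorithm 1 satisfies $\sigma(S_b\mid S_a)\ge\beta\,\sigma(B\mid S_a)$.*

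*Proof.* We may assume that line 1 does not return. The output then always satisfies

$$C(S_b)\ge\max\{\Lambda,\ \alpha\,C(B)\}.\tag{4}$$

The first bound holds because the first node selected already covers $\Lambda$ sets. The second is the usual greedy argument [8]. If $S$ is the current selection, at least $C(B)-C(S)$ kept sets meet $B$ but not $S$, so the next step gains at least $(C(B)-C(S))/k$. After $k$ steps, $C(B)-C(S_b)\le(1-1/k)^kC(B)\le C(B)/e$.

Call a $k$-set $S$ *bad* if $\sigma(S\mid S_a)<\beta\,\sigma(B\mid S_a)$. Fix a bad $S$, regard the draws as an infinite sequence, and put

$$X_i=\mathbf 1[R_i\text{ is kept and meets }S],\qquad Y_i=\alpha\,\mathbf 1[R_i\text{ is kept and meets }B].$$

By (3) and $\beta\le(1-\epsilon)\alpha$, these pairs satisfy the hypothesis of Lemma 2. If the algorithm returns $S$, then (4) says that the event of Lemma 2 occurs at the last draw. So $S$ is returned with probability at most $n^{-k-\ell}$. There are at most $n^k$ bad sets. □

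We can now prove the main theorem.

**Theorem 1 (Theorem 4 of [2]).** *Fix $S_a$, $0<\epsilon\le1-1/e$, and $\ell>0$. Let $S_b$ be returned by Algorithm 1, or by any other procedure that meets (2). With probability at least $1-n^{-\ell}$,*

$$\rho(S_a,S_b)\ \ge\ \frac{\delta}{\delta+\kappa\Delta}\Big(1-\frac1e-\epsilon\Big)\rho(S_a,S_b^*)+\Big(\frac1e+\epsilon\Big)\rho(S_a,\emptyset).$$

*Proof.* Algorithm 1 meets (2), by Lemma 3 with $B=S_b^*$. On the event in (2),

$$\begin{aligned}\rho(S_a,S_b)&\ge\delta\,\sigma(S_a\cup S_b)\\&\ge\beta\delta\,\sigma(S_a\cup S_b^*)+(1-\beta)\delta\,\sigma(S_a)\\&\ge\frac{\beta\delta}{\delta+\kappa\Delta}\,\rho(S_a,S_b^*)+(1-\beta)\,\rho(S_a,\emptyset),\end{aligned}$$

where the first and last steps use Lemma 1. Finally, $1-\beta=1/e+\epsilon$. □

## 6 RUNNING TIME

The proof of Theorem 1 is complete. Outside that theorem, [2] quotes a running time of $O((|S_a|+k+\ell)(n+m)\epsilon^{-2}\log n)$ for SpreadGRD. We do not claim this bound for Algorithm 1, and §6.2 explains why.

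### 6.1 An instance-dependent bound

A reverse search generates $R$ in time $O(c(R))$, where $c(R)=\sum_{v\in R}(1+d_{in}(v))$ and $d_{in}$ is the in-degree. With one counter per node, line 3 takes time linear in $kn$ plus the total size of the kept sets. This is $O(\Lambda n)$, because $k\le\Lambda$ and each node lies in at most $\Lambda$ kept sets.

**Proposition 1.** *Let $\sigma_1=\max_v\sigma(\{v\})$ and $\mu=\max_v\sigma(\{v\}\mid S_a)$. If $\mu>0$, Algorithm 1 takes expected time $O(\Lambda(n+m)\sigma_1/\mu)$. If $\mu=0$, it takes time $O(n+m)$.*

*Proof.* If $\mu=0$, line 1 returns. Otherwise let $T$ be the number of draws. By (3), a node attaining $\mu$ needs $\Lambda n/\mu$ draws in expectation to appear in $\Lambda$ kept sets. Hence $\mathbb ET\le\Lambda n/\mu$. Each node lies in $R_i$ with probability at most $\sigma_1/n$, so $\mathbb Ec(R_i)\le(n+m)\sigma_1/n$. The event $T\ge i$ is independent of $R_i$, and therefore

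$$\mathbb E\sum_{i\le T}c(R_i)=\mathbb ET\cdot\mathbb Ec(R_1)\le\Lambda(n+m)\sigma_1/\mu.$$

Since $\sigma_1\ge\mu$, this bound also covers lines 1 and 3. □

Lemma 3 uses the stopping rule only to ensure that $C(S_b)\ge\Lambda$. One may instead run line 3 after $1,2,4,\dots$ draws, and stop as soon as this inequality holds. Let $\mathrm{OPT}>0$ be the largest marginal spread of a $k$-set. By the greedy bound, every test succeeds once a fixed set attaining $\mathrm{OPT}$ meets $\lceil\Lambda/\alpha\rceil$ kept sets. This version thus satisfies Theorem 1 with at most $2\lceil\Lambda/\alpha\rceil n/\mathrm{OPT}$ expected draws, the same order as the sample bound of IMM [11].

### 6.2 Why the bound depends on the instance

Call a procedure *sample-based* if it learns about the edges only by drawing RR sets and seeing those that are kept. Lines 2 and 3 form such a procedure.

**Proposition 2.** *Let $\kappa=0$, $k=\ell=1$ and $\epsilon<1-1/e$, and fix $n\ge4$ with $\beta(n-1)>1$. For every $q\in(0,1)$, a sample-based procedure that achieves (1) with probability at least $1-1/n$ on all networks needs $\Omega(1/q)$ expected draws on some $n$-node network.*

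*Proof.* Let $S_a=\{s\}$, and choose $u$ uniformly from $V\setminus\{s\}$. Add an edge $(s,u)$ of probability $1-q$, and edges of probability 1 from $u$ to the remaining $n-2$ nodes. The marginal spread of $u$ is $q(n-1)$, and that of every other node is at most $q$. Since $\kappa=0$, Lemma 1 turns (1) into $\sigma(S_b\mid S_a)\ge\beta q(n-1)$. Only $S_b=\{u\}$ satisfies this.

Each draw is kept with probability at most $q$, and until one is kept the procedure has no information about $u$. So it returns $\{u\}$ within $1/(4q)$ draws with probability at most $1/(n-1)+1/4\le7/12$. It must succeed with probability at least $3/4$. Hence, for some $u$, it makes more than $1/(4q)$ draws with probability at least $1/6$. □

### 6.3 A worst-case bound for a weaker guarantee

The obstacle disappears if the second coefficient in (1) is lowered by $\epsilon$.

**Proposition 3.** *In Algorithm 1, omit line 1, and stop line 2 when some node lies in $\Lambda$ drawn sets, whether kept or discarded. This variant takes worst-case time $O((k+\ell)(n+m)\epsilon^{-2}\log n)$. With probability at least $1-n^{-\ell}$, it satisfies (1) with $1/e+\epsilon$ replaced by $1/e$.*

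*Proof.* Each node lies in at most $\Lambda$ drawn sets, so $\sum_ic(R_i)\le\Lambda(n+m)$. This gives the time bound.

Let $I_i(S)$ indicate that $R_i$ meets $S_a\cup S$. For a fixed $k$-set $S$, put $X_i=I_i(S)$ and $Y_i=\alpha I_i(S_b^*)+(1-\alpha)I_i(\emptyset)$. Suppose that $S$ is returned and that $D$ draws were discarded. Some node lies in at least $\Lambda-D$ kept sets, so the argument for (4) gives

$$\sum_iX_i=D+C(S)\ge\max\{\Lambda,\ D+\alpha C(S_b^*)\}=\max\Big\{\Lambda,\ \sum_iY_i\Big\}.$$

Apply Lemma 2 to each $S$ with $\mathbb EX_i<(1-\epsilon)\mathbb EY_i$, and take a union bound. With probability at least $1-n^{-\ell}$,

$$\sigma(S_a\cup S_b)\ge(1-\epsilon)\Big(\alpha\,\sigma(S_a\cup S_b^*)+\frac{\sigma(S_a)}e\Big)\ge\beta\,\sigma(S_a\cup S_b^*)+\frac{\sigma(S_a)}e.$$

The last step holds because the expression in large parentheses is at most $\sigma(S_a\cup S_b^*)$. Multiply by $\delta$ and apply Lemma 1. □

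## 7 SUMMARY AND FUTURE WORK

We proved the SpreadGRD guarantee, for $0<\epsilon\le1-1/e$, from a pointwise bound on reward, the greedy coverage bound, and one comparison of two sample counts. The comparison holds at all times, so the proof needs no estimate of the optimum and no separate treatment of the random sample size. Proposition 2 limits only sample-based procedures. We leave open whether an algorithm that uses the edge probabilities directly can achieve (1) in polynomial time on all instances.
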